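\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,esint,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Epde}{\mathbb{E}_{\operatorname{pde}}}
\newcommand{\Edata}{\mathbb{E}_{\operatorname{data}}}
\newcommand{\Eb}{\mathbb{E}_{b}}
\newcommand{\av}{{\textstyle\fint}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The optimal overlap of local averages in PDE-regularized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PDE-regularized learning recovers a function of $d$ variables from $m$ local averages and an inexact elliptic equation. Its worst case error is the residual of the equation times a coercivity constant, which is at least the reciprocal of the $(m+1)$-st eigenvalue. The known bounds for this constant deteriorate with the overlap $M$ of the averaging sets. We determine the best constant over all families of sets with overlap $M$, up to a factor $1+o(1)$ as $d\to\infty$, and find that overlap is in fact necessary. If the sensitivity to data errors is kept bounded, bounded overlap misses the eigenvalue bound by a factor of order $d$, and the eigenvalue bound is attained asymptotically if and only if $\liminf M^{1/d}\ge e/2$. An explicit formula covers the whole range in between. For every $M$ the optimum is realized by superposing independent random Voronoi tessellations.
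\end{abstract}

\maketitle

\section{Introduction}

Finitely many measurements do not determine a function $u:\Omega\to\R$ on a domain $\Omega\subset\R^d$, so every learning method needs further information. Often this information is a partial differential equation (PDE) that $u$ satisfies approximately. Given approximations $b_i$ of the averages $\av_{B_i}u$ over sets $B_1,\dots,B_m\subset\Omega$, Gr\"aser and Alathur Srinivasan~\cite{GS} combine both sources by computing
\begin{align}\label{eq:learn}
  \tilde u=\operatorname*{argmin}_{v\in V}\
  \frac12\sum_{i=1}^m|B_i|\,\bigl|\av_{B_i}v-b_i\bigr|^2
  +\delta\Bigl(\frac12\ta(v,v)-\tilde\ell(v)\Bigr).
\end{align}
The last term is the energy of the inexact PDE. Their analysis rests on the inequality
\begin{align}\label{eq:P}
  \|v\|_{L^2(\Omega)}^2\le\Gamma\,\ta(v,v)+\eta\sum_{i=1}^m|B_i|\,\bigl|\av_{B_i}v\bigr|^2
  \qquad\forall v\in V.
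\end{align}
For $\delta=\Gamma/\eta$ it gives $\|\tilde u-u\|_{L^2(\Omega)}\le\Gamma\Epde+\eta\Edata$, where $\Epde$ is the norm of the residual of $u$ in the PDE and $\Edata$ measures the error in the data.

No choice of $m$ linear measurements can make the factor in front of $\Epde$ smaller than $1/\lambda_{m+1}$, where $\lambda_{m+1}$ is the $(m+1)$-st eigenvalue of $\ta$. We ask how close local averages can come to this limit, and how much the sets $B_i$ should overlap for this purpose. Both quantities decay like $m^{-2/d}$, so the question concerns constants. In high dimensions, which motivate the neural network discretizations of~\eqref{eq:learn}, constants matter: losing a factor $c$ in $\Gamma$ costs a factor $c^{d/2}$ in the amount of data. Three lines of earlier work bear on the question.

\textbf{Coercivity:}
If the $B_i$ lie in convex sets of diameter at most $R$ that cover $\Omega$ with overlap $M$, then \cite[Lemma~5]{GS} gives~\eqref{eq:P} for the Laplacian with $\Gamma=\eta MR^2/\pi^2$, where $\eta\ge1$ depends on volume ratios. Related inequalities appear in~\cite{ChenHou,Owhadi,Pesenson}. They are obtained by summing local Poincar\'e inequalities, so overlap can only enter as a loss. Accordingly, a problem is called non-degenerate in~\cite{GS} if $\eta$ and $M$ are bounded. We will see that the constant just quoted exceeds $1/\lambda_{m+1}$ by a factor of order at least $\eta Md^2$.

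\textbf{Optimal information:}
The bound $1/\lambda_{m+1}$ is an $n$-width~\cite{Pinkus}, and the dependence of such widths on $d$ is well understood~\cite{KSU}. Point values achieve the rate of the widths when these are square summable~\cite{KU}, which in our setting means $d\le3$. For the statistical theory of regression with an imperfect PDE see~\cite{Azzimonti,Doumeche}. We are not aware of a result that compares local averages with arbitrary linear information uniformly in~$d$.

\textbf{High-dimensional geometry:}
Random Voronoi cells are asymptotically optimal for vector quantization, with the limiting constant $1/(2\pi e)$~\cite{Zador}. In our terms this concerns the approximation of linear functions on a single partition. Averaging over several random partitions is known to reduce the bias of regression estimators~\cite{ArlotGenuer}. Finally, Polyanskiy and Samorodnitsky~\cite[Section~4.4]{PS} observed that Beckner's sharp inequalities~\cite{Beckner} yield an asymptotically optimal uncertainty principle for sets of given volume. Our lower bound applies this idea to a whole family of sets, and the number $e/2$ below is the critical constant of that principle.

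\textbf{Our contribution:}
Let $\Gamma_m(M,\eta)$ be the best constant in~\eqref{eq:P} over all families of $m$ measurable sets with overlap at most $M$. We show that, for $d\to\infty$, large $m$, and $\log\eta=o(d)$,
\begin{align}\label{eq:law}
  \Gamma_m(M,\eta)=\frac{1+o(1)}{F(y/d)\,\lambda_{m+1}},
  \qquad\text{where } y-1-\log y=\log(\eta M),\quad y\ge1.
\end{align}
The increasing function $F$ is given by
\begin{align}\label{eq:F}
  F\Bigl(1-s+\log\frac{1+s}2\Bigr)=\frac{1-s}{1+s}\,e^{2s}\quad(0\le s\le1),
  \qquad F(\gamma)=1\quad\Bigl(\gamma\ge\log\frac e2\Bigr).
\end{align}
The result holds for all $M\ge1$, all Lipschitz domains, and Dirichlet, Neumann, or mixed boundary conditions. On the unit cube it only requires $\sqrt d\,m^{-1/d}\to0$, which is also what the bound of~\cite{GS} needs in order to tend to zero.

Thus bounded $\eta$ and $M$ always lose a factor of order $d$, and the loss disappears exactly at overlap $(e/2)^{d+o(d)}$. For bounded $\eta$ the optimum is attained by the cells of at most $M$ independent Voronoi tessellations. The proof of this upper bound is global and uses no Poincar\'e inequality on the Voronoi cells. We also show that the loss is not caused by the method~\eqref{eq:learn} or by the weights $|B_i|$.

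Section~\ref{sec:setting} fixes the setting. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:upper} treats random Voronoi cells on a reference cube. Section~\ref{sec:main} combines both parts and discusses the choice of sets and parameters.

\section{Problem setting}\label{sec:setting}

\subsection{Designs and error bounds}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $V$ a closed subspace with $H^1_0(\Omega)\subset V\subset H^1(\Omega)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$-norm and inner product. The auxiliary PDE is given by
\begin{align*}
  \ta(w,v)=(\nabla w,\nabla v)+(\ts w,v),\qquad\tilde\ell(v)=(\tilde f,v)
\end{align*}
with $0\le\ts\in L^\infty(\Omega)$ and $\tilde f\in L^2(\Omega)$. Since we are after exact constants, the diffusion coefficient is taken to be one.

A \emph{design} is a finite family of measurable sets $B_i\subset\Omega$ of positive measure. Its \emph{overlap} is the essential supremum of $\sum_i1_{B_i}$. This is at most the overlap of the covering sets used in~\cite{GS}. We put
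\begin{align*}
  \|v\|_{\ta}^2=\ta(v,v),\qquad \|v\|_b^2=\sum_i|B_i|\,|\av_{B_i}v|^2 .
\end{align*}
Inequality~\eqref{eq:P} extends to complex valued functions by adding it for the real and imaginary parts. For a target $u\in V$ with residual in $L^2(\Omega)$ and data errors $\nu_i=b_i-\av_{B_i}u$ let
\begin{align*}
  \Epde=\|\tilde\ell-\ta(u,\cdot)\|,\qquad
  \Edata=\Bigl\|\sum_i\nu_i1_{B_i}\Bigr\|,\qquad
  \Eb=\Bigl(\sum_i|B_i|\nu_i^2\Bigr)^{1/2}.
\end{align*}
The first part of the next statement is essentially \cite[Theorem~1]{GS}. The second part shows that nothing is lost by studying~\eqref{eq:P}.

\begin{proposition}\label{prop:error}
Let $\delta=\Gamma/\eta$. If~\eqref{eq:P} holds, then the solution of~\eqref{eq:learn} satisfies
\begin{align}\label{eq:error}
  \|\tilde u-u\|\le\Gamma\Epde+\min\{\eta\Edata,\sqrt\eta\,\Eb\}.
\end{align}
Conversely, if $\ta$ is coercive and $\|\tilde u-u\|\le\Gamma\Epde$ for all $u$ with exact data, then~\eqref{eq:P} holds.
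\end{proposition}

\begin{proof}
Let $h\in L^2(\Omega)$ be the residual, $v=\tilde u-u$, and $\|v\|_*^2=\Gamma\|v\|_{\ta}^2+\eta\|v\|_b^2$. The Euler--Lagrange equation gives
\begin{align*}
  \|v\|_*^2=\Gamma(h,v)+\eta\sum_i\nu_i|B_i|\av_{B_i}v
  \le\Gamma\Epde\|v\|+\eta\min\{\Edata\|v\|,\Eb\|v\|_b\}.
\end{align*}
Both $\|v\|$ and $\sqrt\eta\|v\|_b$ are at most $\|v\|_*$, which proves~\eqref{eq:error}. For exact data, $h\mapsto v$ is the inverse of the self-adjoint operator with quadratic form $\|\cdot\|_{\ta}^2+\delta^{-1}\|\cdot\|_b^2$. If $\ta$ is coercive, every $h\in L^2(\Omega)$ is a residual. The inverse then has norm at most $\Gamma$, which is~\eqref{eq:P}.
\end{proof}

For overlap $M$ we have $\Eb\le\sqrt{M|\Omega|}\max_i|\nu_i|$. Hence $\sqrt{\eta M}$ is the factor with which a uniform measurement error enters~\eqref{eq:error}.

\subsection{The optimal coercivity constant}

\begin{definition}
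For integers $m,M\ge1$ and real $\eta\ge1$, let $\Gamma_m=\Gamma_m(M,\eta)$ be the infimum of all $\Gamma$ such that~\eqref{eq:P} holds for some design with at most $m$ sets and overlap at most $M$.
\end{definition}

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $\ta$ on $V$. Any $m$ linear functionals vanish on some nonzero combination of the first $m+1$ eigenfunctions, so
\begin{align}\label{eq:trivial}
  \Gamma_m\lambda_{m+1}\ge1.
\end{align}
Denote by $\kappa_d$ the volume of the unit ball and set
\begin{align*}
  W_m=4\pi^2\Bigl(\frac m{\kappa_d|\Omega|}\Bigr)^{2/d}.
\end{align*}
Weyl's law states that $\lambda_{m+1}/W_m\to1$ as $m\to\infty$. It holds on Lipschitz domains for Dirichlet and Neumann conditions~\cite{NS}, and hence for every $V$ and $\ts$ as above.

From now on the symbols $\sim$, $o$, and $O$ refer to sequences of problems with $d\to\infty$, and $c,C>0$ do not depend on $d$. Stirling's formula gives
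\begin{align}\label{eq:stirling}
  \kappa_d^{2/d}\le\frac{2\pi e}d,\qquad 4\pi^2\kappa_d^{-2/d}\sim\frac{2\pi d}e .
\end{align}
If $m$ sets of diameter at most $R$ cover $\Omega$, then $m\kappa_d(R/2)^d\ge|\Omega|$ by the isodiametric inequality. The constant $\eta MR^2/\pi^2$ from~\cite{GS} is therefore at least $\eta M(2d/\pi e)^2/W_m$.

\subsection{Auxiliary functions}
For $0\le s\le1$ let
\begin{align*}
  g(s)=\int_s^1\frac{r\,dr}{1+r}=1-s+\log\frac{1+s}2,\qquad\gamma_*=g(0)=\log\frac e2.
\end{align*}
Define $F$ by~\eqref{eq:F} and put $G(\gamma)=e^{2\gamma}F(\gamma)$. Then
\begin{align}\label{eq:G}
  G(g(s))=\tfrac14e^2(1-s^2).
\end{align}
For $\Lambda\ge1$ let $y=y(\Lambda)\ge1$ solve $e^{y-1}=\Lambda y$. We have $y(1)=1$ and $y(\Lambda)/\log\Lambda\to1$ as $\Lambda\to\infty$. The convex function $\Lambda e^{-t}$ lies above its tangent at $t=y-1$, that is,
\begin{align}\label{eq:tangent}
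  \Lambda e^{-t}\ge1-t/y,\qquad\text{with equality of values and derivatives at }t=y-1.
\end{align}

\begin{lemma}\label{lem:F}
The function $F$ is nondecreasing and concave with $F(0)=0$ and $F'(0)=e^2$. In particular, $\gamma\sim\gamma'$ implies $F(\gamma)\sim F(\gamma')$. Moreover,
\begin{align*}
  G(\gamma)\le e^2\gamma\quad(0\le\gamma\le\gamma_*),\qquad
  F(\gamma)\ge\tfrac23\min\{1,e^2\gamma\}\quad(\gamma\ge0).
\end{align*}
\end{lemma}

\begin{proof}
Differentiation gives $F'(g(s))=2se^{2s}/(1+s)$. This increases from $0$ to $e^2$ with $s$, while $g$ decreases. The bound on $G$ follows from~\eqref{eq:G} and $g(s)\ge(1-s^2)/4$. The bound on $F$ follows from concavity and monotonicity, since $g(0.72)<0.13<e^{-2}$ and $F(g(0.72))>0.68$.
\end{proof}

\section{Lower bounds for arbitrary sets}\label{sec:lower}

\subsection{Poorly observed plane waves}
We look for a plane wave of low frequency whose averages are small. Let $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The sharp Hausdorff--Young inequality~\cite{Beckner} states that for $1<p\le2$ and $1/p+1/q=1$
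\begin{align}\label{eq:beckner}
  \Bigl((2\pi)^{-d}\int_{\R^d}|\hat f|^q\,d\xi\Bigr)^{2/q}\le\bigl(p^{1/p}q^{-1/q}\bigr)^d\|f\|_{L^p}^2.
\end{align}

\begin{lemma}\label{lem:wave}
Let $f_1,\dots,f_m$ be functions on $\R^d$ with $\|f_i\|_{L^2}\le1$ and $\sum_i\|f_i\|_{L^1}^2\le S$, where $S>0$. For every $t>0$ there is a $\xi\in\R^d$ with
\begin{align*}
  |\xi|^2\le4\pi^2G(t/d)\Bigl(\frac m{\kappa_dS}\Bigr)^{2/d},\qquad
  \sum_{i=1}^m|\hat f_i(\xi)|^2\le e^{-t}S.
\end{align*}
\end{lemma}

\begin{proof}
Put $\gamma=t/d$ and choose $s\in[0,1)$ with $g(s)=\min\{\gamma,\gamma_*\}$. Let $p=2/(1+s)$ and $q=2/(1-s)$. From $\|f_i\|_{L^p}\le\|f_i\|_{L^1}^s\|f_i\|_{L^2}^{1-s}$ and concavity we get $\sum_i\|f_i\|_{L^p}^2\le m^{1-s}S^s$. The admissible $\xi$ form a ball $D$ of volume $(2\pi)^dN$ with $N=G(\gamma)^{d/2}m/S$. H\"older's inequality and~\eqref{eq:beckner} give
\begin{align*}
  \av_D\sum_i|\hat f_i|^2
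  \le N^{s-1}\bigl(p^{1/p}q^{-1/q}\bigr)^dm^{1-s}S^s
  =S\Bigl(p^{1/p}q^{-1/q}G(\gamma)^{-1/q}\Bigr)^d.
\end{align*}
If $\gamma\le\gamma_*$, then $G(\gamma)=e^2/(pq)$ by~\eqref{eq:G}, and the last bracket equals $pe^{-2/q}=e^{-g(s)}=e^{-\gamma}$. If $\gamma>\gamma_*$, then $p=q=2$ and $G(\gamma)=e^{2\gamma}$, with the same result. Some $\xi\in D$ does not exceed the average.
\end{proof}

The resulting bound is valid in every dimension.

\begin{theorem}\label{thm:lower}
Let $t>0$ and $0\ne\chi\in H_0^1(\Omega)$ with $0\le\chi\le1$. Then
\begin{align}\label{eq:lower}
  \Gamma_m(M,\eta)\biggl(F(t/d)\Bigl(\frac{e^t|\Omega|}{M\|\chi\|^2}\Bigr)^{2/d}W_m
  +\frac{\|\chi\|_{\ta}^2}{\|\chi\|^2}\biggr)\ge1-\eta Me^{-t}.
\end{align}
In particular, for all $d$, $M$, and $\eta$,
\begin{align}\label{eq:lower2}
  \liminf_{m\to\infty}\Gamma_m(M,\eta)\lambda_{m+1}\ge\max\Bigl\{1,\frac d{e^2y(\eta M)}\Bigr\}.
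\end{align}
\end{theorem}

\begin{proof}
Given a design, let $f_i=|B_i|^{-1/2}\chi1_{B_i}$. Then $\|f_i\|_{L^2}\le1$ and $\|f_i\|_{L^1}^2\le\int_{B_i}\chi^2$, so Lemma~\ref{lem:wave} applies with $S=M\|\chi\|^2$. It bounds $|\xi|^2$ by the first summand in~\eqref{eq:lower}. The function $v=\chi e^{-i\xi\cdot x}$ satisfies
\begin{align}\label{eq:test}
  \|v\|=\|\chi\|,\qquad\|v\|_{\ta}^2=|\xi|^2\|\chi\|^2+\|\chi\|_{\ta}^2,\qquad
  \|v\|_b^2=\sum_i|\hat f_i(\xi)|^2\le Me^{-t}\|\chi\|^2.
\end{align}
Inserting it into~\eqref{eq:P} proves~\eqref{eq:lower}.

By~\eqref{eq:trivial} it suffices to prove~\eqref{eq:lower2} for $y=y(\eta M)<d/e^2$. Then $y<\gamma_*d$. Letting $m\to\infty$ and then $\chi\to1$ in $L^2(\Omega)$, and using $M\ge1$ and Lemma~\ref{lem:F}, we obtain
\begin{align*}
  \liminf_{m\to\infty}\Gamma_mW_m\ge\frac d{e^2}\,\frac{1-\eta Me^{-t}}t\qquad(0<t\le y).
\end{align*}
By~\eqref{eq:tangent} the last fraction tends to $1/y$ as $t\downarrow y-1$.
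\end{proof}

\subsection{Other methods and other measurements}
The same test functions limit every reconstruction method, linear or not.

\begin{proposition}\label{prop:methods}
Let $\ta$ be coercive and fix $M$ and $\eta$. For each $m$ consider a design of at most $m$ sets with overlap at most $M$, and any map from the data to a function $\tilde u\in L^2(\Omega)$ such that $\|\tilde u-u\|\le\Gamma_m'\Epde+\sqrt\eta\,\Eb$ for all targets and all data. Then, for every $t>0$,
\begin{align*}
  \liminf_{m\to\infty}\Gamma_m'\lambda_{m+1}\ge\frac{1-(\eta Me^{-t})^{1/2}}{F(t/d)\,(e^t/M)^{2/d}}.
\end{align*}
\end{proposition}

\begin{proof}
Let $u_0$ solve the auxiliary PDE. Its exact data must be mapped to $u_0$. Regarding the same numbers as inexact data for $u_0+v$ with $v\in C_c^\infty(\Omega)$ gives
\begin{align*}
  \|v\|\le\Gamma_m'\|\ts v-\Delta v\|+\sqrt\eta\|v\|_b.
\end{align*}
This extends to complex $v$ by the triangle inequality in $\R^2$. Take $v$ from~\eqref{eq:test} with $\chi\in C_c^\infty(\Omega)$, for which $\|\ts v-\Delta v\|\le|\xi|^2\|\chi\|+2|\xi|\|\nabla\chi\|+\|\ts\chi-\Delta\chi\|$. Now let $m\to\infty$ and then $\chi\to1$.
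\end{proof}

One might also try other weights, weighted averages, or point values. The next result shows that the bound~\eqref{eq:lower2} then persists, with $\eta M$ replaced by the total weight.

\begin{proposition}\label{prop:measures}
For $\Lambda\ge1$ let $\Gamma_m''$ be the infimum of all $\Gamma$ such that
\begin{align*}
  \|v\|^2\le\Gamma\|v\|_{\ta}^2+\sum_{i=1}^m\omega_i\Bigl|\int v\,d\mu_i\Bigr|^2\qquad\forall v\in C_c^\infty(\Omega)
\end{align*}
for some signed measures $\mu_i$ of total variation at most one and weights $\omega_i>0$ with $\sum_i\omega_i\le\Lambda|\Omega|$. If $\log\Lambda=o(d)$, then
$\liminf_{m\to\infty}\Gamma_m''\lambda_{m+1}\ge(1-o(1))\,d/(e^2y(\Lambda))$.
\end{proposition}

\begin{proof}
We smooth the measures and cut out the small set on which they concentrate. Let $y=y(\Lambda)$, $t=y-1+d^{-1/2}$, and $k^2=G(t/d)d^{4/d}W_m$. Let $H=\exp(\Delta/(dk^2))$ be the heat operator on $\R^d$, so that $\|\nabla Hf\|\le k\sqrt d\,\|f\|$. By Markov's inequality the complement of
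\begin{align*}
  D=\Bigl\{x\in\R^d:\sum_i\omega_i(H|\mu_i|)(x)\le d^2\Lambda\Bigr\}
\end{align*}
has measure at most $|\Omega|/d^2$. For $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ set $f_i=(\omega_i/(d^2\Lambda))^{1/2}1_DH(\chi\mu_i)$. Then $\|f_i\|_{L^2}^2\le\|f_i\|_{L^1}\|f_i\|_{L^\infty}\le1$, and Lemma~\ref{lem:wave} applies with $S=|\Omega|/d^2$. It yields a $\xi$ with $|\xi|\le k$ such that
\begin{align*}
  v=\chi H(1_De^{-i\xi\cdot x})=e^{-|\xi|^2/(dk^2)}\chi e^{-i\xi\cdot x}-\chi H(1_{\R^d\setminus D}\,e^{-i\xi\cdot x})
\end{align*}
satisfies $\sum_i\omega_i|\int v\,d\mu_i|^2=d^2\Lambda\sum_i|\hat f_i(\xi)|^2\le\Lambda e^{-t}|\Omega|$. The second expression for $v$ gives
\begin{align*}
  \|v\|\ge e^{-1/d}\|\chi\|-|\Omega|^{1/2}/d,\qquad
  \|v\|_{\ta}\le(1+d^{-1/2})k|\Omega|^{1/2}+C_\chi
\end{align*}
with $C_\chi$ independent of $m$. Letting $m\to\infty$ and $\chi\to1$ we find
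\begin{align*}
  (1+d^{-1/2})^2d^{4/d}G(t/d)\liminf_{m\to\infty}\Gamma_m''W_m
  \ge1-\frac4d-\frac{\exp(-d^{-1/2})}y=(1-o(1))\frac ty .
\end{align*}
It remains to use $G(t/d)\le e^2t/d$.
\end{proof}

\section{Coercivity for random Voronoi cells}\label{sec:upper}

Throughout this section $d$ is large, and norms are taken on a reference cube
\begin{align}\label{eq:Q}
  Q=(0,L)^d,\qquad L/\sqrt d\to\infty,\qquad L\le d^{2/3}.
\end{align}
The functions $\varphi_\xi(x)=c_\xi\prod_l\cos(\xi_lx_l)$ with $\xi\in\frac\pi L\mathbb N_0^d$, normalized in $L^2(Q)$, are the Neumann eigenfunctions of $Q$ with eigenvalues $|\xi|^2$. We regard them as functions on $\R^d$ and note that $\varphi_\xi^2\le(2/L)^d$. Their finite linear combinations are called cosine polynomials. They are dense in $H^1(Q)$.

\subsection{Mean and variance for one tessellation}
Consider a Poisson process of unit intensity on $\R^d$, and let $z(x)$ be its point nearest to $x$. The law of $z(x)-x$ is isotropic and independent of $x$, and $|z(x)-x|>r$ has probability $\exp(-\kappa_dr^d)$. Define $\rho$ by $\kappa_d\rho^d=d^2$. Then
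\begin{align}\label{eq:rho}
  \rho^2\sim\frac d{2\pi e},\qquad w_d:=\Bigl(\frac{d-1}{e\rho}\Bigr)^2\sim\frac{2\pi d}e.
\end{align}
The Voronoi cells divide $Q$ into convex sets. Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto the functions that are constant on these sets. Writing $\Ex$ for the expectation, we define on cosine polynomials
\begin{align*}
  Zf=f\circ z,\qquad\Psi\varphi_\xi=\psi(\xi)\varphi_\xi,\qquad\psi(\xi)=\Ex\cos(\xi\cdot z(0)).
\end{align*}
Since $Zf$ lies in the range of $\Pi$, we have
\begin{align}\label{eq:dual}
  \|\Pi v\|^2\ge2(v,Zf)-\|Zf\|^2\qquad\forall v\in L^2(Q).
\end{align}

\begin{lemma}\label{lem:mean}
All cosine polynomials $f,f',v$ satisfy
\begin{align*}
  \Ex Zf=\Psi f,\qquad\Ex(Zf,Zf')=(f,f'),\qquad\Ex\|\Pi v\|^2\ge\|\Psi v\|^2.
\end{align*}
\end{lemma}

\begin{proof}
The function $\varphi_\xi$ is a combination of plane waves with frequencies of length $|\xi|$, so isotropy gives the first identity. The product $ff'$ is again a cosine polynomial, and $\Psi$ preserves integrals over $Q$. Hence $\Ex(Zf,Zf')=\int_Q\Psi(ff')=(f,f')$. The inequality follows from~\eqref{eq:dual} with $f=\Psi v$.
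\end{proof}

The function $G$ from Lemma~\ref{lem:wave} now reappears in an estimate in the opposite direction. This is why the upper and lower bounds will match. The proof is a standard comparison argument for Bessel's equation.

\begin{lemma}\label{lem:bessel}
If $0\le\gamma\le\gamma_*$ and $|\xi|^2\le w_dG(\gamma)$, then $\psi(\xi)^2\ge e^{-d\gamma}-4e^{-d^2}$.
\end{lemma}

\begin{proof}
Let $J(r)$ be the mean of $\cos(r\theta_1)$ over unit vectors $\theta$. It solves $J''+\frac{d-1}rJ'+J=0$ with $J(0)=1$. As long as $J>0$, the function $\zeta=-J'/J$ satisfies
\begin{align*}
  \zeta'=1-\frac{d-1}r\zeta+\zeta^2,\qquad\zeta(0)=0,\quad\zeta'(0)=\frac1d.
\end{align*}
For $r=\frac{d-1}2x$ with $0<x<1$, the right hand side of the equation vanishes at $\zeta_*(r)=x/(1+\sqrt{1-x^2})$. We have $\zeta_*'>0$ and $\zeta_*'(0)=1/(d-1)$. Thus $\zeta<\zeta_*$ for small $r>0$. At a first point of equality we would have $\zeta'=0<\zeta_*'$, which is impossible. Integrating $\zeta<\zeta_*$ shows that $J$ stays positive and that
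\begin{align*}
  -\log J\bigl(\tfrac{d-1}2x\bigr)\le\tfrac{d-1}2\,g\bigl(\sqrt{1-x^2}\bigr)\qquad(0\le x\le1).
\end{align*}
Write $\gamma=g(s)$. By~\eqref{eq:G} the assumption means $\rho|\xi|\le\frac{d-1}2\sqrt{1-s^2}$. Hence $J(r|\xi|)\ge e^{-d\gamma/2}$ for all $r\le\rho$. Since $|J|\le1$ and $|z(0)|>\rho$ has probability $e^{-d^2}$, we get $\psi(\xi)=\Ex J(|z(0)||\xi|)\ge e^{-d\gamma/2}-2e^{-d^2}$. This implies the claim.
\end{proof}

Variances of Voronoi approximations can be bounded through the effect of a single point, as in~\cite{HR}. We use the Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{LP}. It states that a square integrable functional $Y$ satisfies $\Var Y\le\int_{\R^d}\Ex(D_pY)^2dp$, where $D_pY$ is the change of $Y$ when the point $p$ is added.

\begin{lemma}\label{lem:var}
For bounded continuous $\phi:\R^d\to\R$ and $h\in L^2(Q)$, the random variable $Y=(h,\phi\circ z)$ satisfies $\Var Y\le16\|\phi\|_\infty^2\|h\|^2$.
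\end{lemma}

\begin{proof}
Adding $p$ changes $z(x)$ with probability $K(x-p)^2$, where $K(x)=\exp(-\kappa_d|x|^d/2)$. Minkowski's inequality gives $(\Ex(D_pY)^2)^{1/2}\le2\|\phi\|_\infty(|h|*K)(p)$. Since $\|K\|_{L^1}=2$, Young's inequality completes the proof.
\end{proof}

Now take $M$ independent processes, with operators $\Pi_j$ and $Z_j$. Their cells, intersected with $Q$, form a design with overlap $M$ and
\begin{align*}
  \|v\|_b^2=\sum_{j=1}^M\|\Pi_jv\|^2.
\end{align*}
We call it the \emph{$M$-fold Voronoi design}.

\begin{lemma}\label{lem:count}
If $M\le e^d$, then with probability $1-o(1)$ the $M$-fold Voronoi design has at most $dM(L+2\rho+2)^d$ sets.
\end{lemma}

\begin{proof}
Cover $Q$ by at most $d^{2d}$ unit balls. Outside an event of probability $Md^{2d}e^{-d^2}$, each process has a point within distance $\rho$ of each center. Then every cell meeting $Q$ has its nucleus in $[-\rho-1,L+\rho+1]^d$. By Markov's inequality the number of points in this cube exceeds $d$ times its mean with probability at most $1/d$.
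\end{proof}

\subsection{Large overlap}
For many tessellations we can use their independence. If $H$ is a fixed symmetric matrix and $0\le X_j\le I$ are independent random symmetric matrices, then
\begin{align}\label{eq:tropp}
  \Ex\tr\exp\Bigl(H-\sum_jX_j\Bigr)\le\tr\exp\Bigl(H-(1-e^{-1})\sum_j\Ex X_j\Bigr).
\end{align}
This follows by iterating $\Ex\tr\exp(H+X)\le\tr\exp(H+\log\Ex e^X)$, see \cite[Corollary~3.3]{Tropp}, and using $\log\Ex e^{-X_j}\le-(1-e^{-1})\Ex X_j$ and the monotonicity of $\tr\exp$.

\begin{proposition}\label{prop:large}
Let $d^{1/8}\le\log M\le\gamma_*d$. With probability $1-o(1)$ the $M$-fold Voronoi design satisfies
\begin{align*}
  \|v\|^2\le\frac{1+o(1)}{w_dM^{2/d}F(d^{-1}\log M)}\|\nabla v\|^2+\|v\|_b^2\qquad\forall v\in H^1(Q).
\end{align*}
\end{proposition}

\begin{proof}
Let $\gamma=(\log M-5\log d)/d$ and $k^2=w_dG(\gamma)$. Then $k^2=O(d)$, and Lemma~\ref{lem:F} gives $k^2\sim w_dM^{2/d}F(d^{-1}\log M)$. By Lemma~\ref{lem:bessel} we have $(1-e^{-1})M\psi(\xi)^2\ge d^4$ for $|\xi|\le k$. Hence, for all $\xi$,
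\begin{align*}
  d^4|\xi|^2/k^2+(1-e^{-1})M\psi(\xi)^2\ge d^4-d^3+d^3|\xi|^2/k^2.
\end{align*}
Let $A$ be the matrix of the form $d^4k^{-2}\|\nabla v\|^2+\|v\|_b^2$ on the span of finitely many $\varphi_\xi$. We apply~\eqref{eq:tropp} to the compressions of the $\Pi_j$ to this span. With Lemma~\ref{lem:mean} and $(Lk)^2=o(d^3)$ we obtain
\begin{align*}
  \Ex\tr e^{-A}\le e^{d^3-d^4}\Bigl(\sum_{n\ge0}e^{-d^3\pi^2n^2/(Lk)^2}\Bigr)^d\le2^de^{d^3-d^4}.
\end{align*}
So $A$ has an eigenvalue below $d^4-2d^3$ with probability at most $2^de^{-d^3}$. These events increase with the span, and the bound does not depend on it. By density, with probability at least $1-2^de^{-d^3}$,
\begin{align*}
  (d^4-2d^3)\|v\|^2\le d^4k^{-2}\|\nabla v\|^2+\|v\|_b^2\qquad\forall v\in H^1(Q).
\end{align*}
Division by $d^4-2d^3\ge1$ proves the claim.
\end{proof}

\subsection{Small overlap}
For few tessellations there is too little independence between them. Instead we use that the space of relevant frequencies has a dimension far below the number of cells. On this space a single tessellation is already close to its mean.

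\begin{proposition}\label{prop:small}
Let $\log M\le d^{1/8}$ and $1\le\eta=O(1)$. With probability $1-o(1)$ the $M$-fold Voronoi design satisfies
\begin{align*}
  \|v\|^2\le\frac{1+o(1)}{2\pi e\,y(\eta M)}\|\nabla v\|^2+\eta\|v\|_b^2\qquad\forall v\in H^1(Q).
\end{align*}
\end{proposition}

\begin{proof}
Let $T=d^{1/4}$ and $U=\operatorname{span}\{\varphi_\xi:|\xi|^2\le T\}$. Counting lattice points gives
\begin{align*}
  \dim U\le\kappa_d\bigl(L\sqrt T/\pi+\sqrt d\bigr)^d\le\bigl(CL\sqrt{T/d}\bigr)^d.
\end{align*}
With $X_j=Z_j-\Psi$, consider the following bilinear forms in $f,f'\in U$:
\begin{align}\label{eq:forms}
  (Z_jf,Z_jf')-(f,f'),\qquad(X_jf,f'),\qquad(X_jf,X_lf')\quad(j\ne l).
\end{align}
There are at most $2M^2$ of them. For $f=\varphi_\xi$ and $f'=\varphi_{\xi'}$, each has mean zero by Lemma~\ref{lem:mean} and variance at most $16(4/L)^d$ by Lemma~\ref{lem:var}. For the first form take $\phi=ff'$ and $h=1$, and for the second take $\phi=f$ and $h=f'$. For the third, condition on the $l$-th process, take $\phi=f$ and $h=X_lf'$, and use $\Ex\|h\|^2\le1$. Each form therefore has expected squared Hilbert--Schmidt norm at most
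\begin{align*}
  16(4/L)^d(\dim U)^2\le(CLT/d)^d\le(Cd^{-1/12})^d.
\end{align*}
With probability $1-o(1)$ all forms~\eqref{eq:forms} thus have norm at most $e^{-d}$. We work on this event.

The projections $\Pi_j$ preserve constants and mean values, and $\eta M\ge1$. So it suffices to treat $v$ with mean zero and $\|v\|=1$. Write $v=v_1+v_2$ with $v_1\in U$ and $v_2\perp U$, and let $f=\Psi v_1$ and $X=\sum_jX_j$. From $\|X_jf\|^2=\|Z_jf\|^2-\|\Psi f\|^2-2(X_jf,\Psi f)$ we get
\begin{align*}
  \|Xf\|^2\le M\bigl(\|f\|^2-\|\Psi f\|^2\bigr)+3M^2e^{-d}.
\end{align*}
Summing~\eqref{eq:dual} over $j$ and using $(v,\Psi f)=\|f\|^2$ gives, with $\eps=d^{-1/16}$,
\begin{align*}
  \|v\|_b^2&\ge M\|f\|^2-2\|v_2\|\|Xf\|-3Me^{-d}\\
  &\ge M\bigl((1-\eps)\|\Psi v_1\|^2+\eps\|\Psi^2v_1\|^2\bigr)-\eps^{-1}\|v_2\|^2-6M^2e^{-d}.
\end{align*}

For $|\xi|^2\le T$ define $\gamma$ by $|\xi|^2=w_dG(\gamma)$. Since $T=o(w_d)$ and $G'(0)=e^2$, we have $d\gamma=(1+o(1))|\xi|^2/(2\pi e)$ uniformly in $\xi$. The inequality of arithmetic and geometric means and Lemma~\ref{lem:bessel} now yield a number $\beta\sim1/(2\pi e)$ such that
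\begin{align*}
  (1-\eps)\psi(\xi)^2+\eps\psi(\xi)^4\ge|\psi(\xi)|^{2+2\eps}\ge e^{-\beta|\xi|^2}-8e^{-d^2}\qquad(|\xi|^2\le T).
\end{align*}
With $y=y(\eta M)$, inequality~\eqref{eq:tangent} gives $\eta Me^{-\beta|\xi|^2}\ge1-\beta|\xi|^2/y$. Therefore
\begin{align*}
  \eta\|v\|_b^2\ge\|v_1\|^2-\frac\beta y\|\nabla v_1\|^2-\frac\eta\eps\|v_2\|^2-e^{-d/2}.
\end{align*}
Since $T/y\ge cd^{1/8}$ and $\|\nabla v_2\|^2\ge T\|v_2\|^2$, we have $(1+\eta/\eps)\|v_2\|^2\le(\beta/y)\|\nabla v_2\|^2$ for large $d$. Finally $1\le L^2\|\nabla v\|^2$, because $v$ has mean zero. Together these estimates give
\begin{align*}
  \|v\|^2\le\bigl(\beta/y+L^2e^{-d/2}\bigr)\|\nabla v\|^2+\eta\|v\|_b^2,
\end{align*}
and $L^2e^{-d/2}=o(1/y)$.
\end{proof}

\section{Sharp bounds for PDE-regularized learning}\label{sec:main}

\subsection{The optimal constant}
We can now prove~\eqref{eq:law}.

\begin{theorem}\label{thm:main}
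Consider a sequence of problems with $d\to\infty$ in which $\Omega$, $V$, $\ts$, $M$, and $\eta$ may depend on $d$. Assume $\log\eta=o(d)$ and let $y=y(\eta M)$.
\begin{enumerate}
\item[(a)] We have
\begin{align*}
  \liminf_{m\to\infty}\Gamma_m(M,\eta)\lambda_{m+1}\sim\limsup_{m\to\infty}\Gamma_m(M,\eta)\lambda_{m+1}\sim\frac1{F(y/d)}.
\end{align*}
\item[(b)] If $\Omega=(0,1)^d$, $\|\ts\|_\infty=O(1)$, and $m=m(d)$ satisfies $\sqrt d\,m^{-1/d}\to0$, then
\begin{align*}
  \Gamma_m(M,\eta)\lambda_{m+1}\sim\frac1{F(y/d)},\qquad\lambda_{m+1}\sim\frac{2\pi d}e\,m^{2/d}.
\end{align*}
\end{enumerate}
If $\eta=O(1)$ and $\Omega$ is convex, the upper bounds are achieved by designs of convex sets. Without any assumption on $\eta\ge1$, both limits in \textup{(a)} lie between $2/3$ and $1+o(1)$ times $1/F(y/d)$.
\end{theorem}

\begin{proof}
We may replace $\lambda_{m+1}$ by $W_m$. In (a) this is Weyl's law. In (b), the numbers of Dirichlet and Neumann eigenvalues of the Laplacian up to $\pi^2r^2$, $r\ge\sqrt d$, lie between $2^{-d}\kappa_d(r-\sqrt d)^d$ and $2^{-d}\kappa_d(r+\sqrt d)^d$. Hence $\sqrt{\lambda_{m+1}}=\sqrt{W_{m+1}}+O(\sqrt d)$, and~\eqref{eq:stirling} gives $\lambda_{m+1}\sim W_m\sim(2\pi d/e)m^{2/d}$.

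\emph{Step 1: Lower bounds.}
If $y>d$, then $F(y/d)=1$ and~\eqref{eq:trivial} suffices. Otherwise fix $0<\eps<1/4$ and use~\eqref{eq:lower} with $t=y-1+\eps$. Since $\eta Me^{-t}=e^{-\eps}/y$, we have
\begin{align*}
  1-\eta Me^{-t}\ge(1-\eps)\frac ty,\qquad
  (e^t/M)^{2/d}=(\eta ye^\eps)^{2/d}\to1,\qquad
  F(t/d)\sim\frac tyF(y/d).
\end{align*}
The last relation follows from $F'(0)=e^2$ if $y\le\sqrt d$, and from $t\sim y$ otherwise. In case (a) let $m\to\infty$ and then $\chi\to1$. In case (b) take $\chi(x)=\prod_l\min\{1,x_l/\eps,(1-x_l)/\eps\}$. Then $\|\chi\|^{2/d}\ge1-2\eps$, and $\|\chi\|_{\ta}^2/\|\chi\|^2=O(d/\eps)$ is negligible against $F(t/d)W_m\ge c\eps m^{2/d}$. In both cases the lower bound follows as $\eps\to0$. For unrestricted $\eta$, the bound with the factor $2/3$ follows from~\eqref{eq:lower2} and Lemma~\ref{lem:F}.

\emph{Step 2: A design on the reference cube.}
From here on $\eta\ge1$ is arbitrary. We claim that there is an integer $M'\le(e/2)^d$, independent of $L$, with the following property. Every cube as in~\eqref{eq:Q} carries a design with overlap at most $M$ and at most $n=dM'(L+2\rho+2)^d$ sets such that
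\begin{align}\label{eq:ref}
  \|v\|^2\le\Gamma_Q\|\nabla v\|^2+\eta\|v\|_b^2\quad\forall v\in H^1(Q),\qquad
  \frac{4\pi^2\Gamma_Q}{L^2}\Bigl(\frac n{\kappa_d}\Bigr)^{2/d}\le\frac{1+o(1)}{F(y/d)}.
\end{align}
By~\eqref{eq:stirling} and~\eqref{eq:rho}, the second condition means $\Gamma_Qw_dM'^{2/d}F(y/d)\le1+o(1)$. Passing to subsequences, we may assume that $\eta$ is bounded or tends to infinity.

For bounded $\eta$ take the $M'$-fold Voronoi design with $M'=\min\{M,\lfloor(e/2)^d\rfloor\}$. Lemma~\ref{lem:count} bounds its size. If $\log M\le d^{1/8}$, use Proposition~\ref{prop:small} and $w_dM^{2/d}F(y/d)\sim2\pi ey$. Otherwise use Proposition~\ref{prop:large} and $F(d^{-1}\log M')\sim F(y/d)$, which holds because $d^{-1}\log M'\sim\min\{y/d,\gamma_*\}$.

For $\eta\to\infty$ let $N=\lfloor\eta/2\rfloor$. Take the design just constructed for the parameters $(NM,1)$ in place of $(M,\eta)$, and note that $y(NM)\sim y$. Divide its tessellations into $N$ groups of at most $M$. Replace each cell $B$ of the $l$-th group by $B\cap S_l$, where $S_l=\{x:\lfloor x_1/h\rfloor\equiv l\bmod N\}$. The new design has overlap at most $M$. As $h\to0$, the functions $N1_{B\cap S_l}$ converge to $1_B$ weakly in $L^2(Q)$, and hence strongly in $H^1(Q)^*$. Thus $N$ times the new form $\|v\|_b^2$ converges to the old one, uniformly on the unit ball of $H^1(Q)$. Since $N<\eta$, we obtain~\eqref{eq:ref} for small $h$ after multiplying $\Gamma_Q$ by $1+1/d$.

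\emph{Step 3: Upper bound in (b).}
Let $\ell=(m/(dM'))^{1/d}$, so that $\ell/\sqrt d\to\infty$. Put $N=\lceil\ell d^{-2/3}\rceil$ and $L=\ell/N-2\rho-2$. Then~\eqref{eq:Q} holds and $N^dn=m$. Divide $\Omega$ into $N^d$ equal cubes and place a scaled copy of the design from Step~2 in each. Summing~\eqref{eq:ref} over the cubes gives $\Gamma_m\le\Gamma_Q/(NL)^2$, and hence $\Gamma_mW_m\le(1+o(1))/F(y/d)$.

\emph{Step 4: Upper bound in (a).}
Fix $d$, let $L=d^{2/3}$, and consider a grid of mesh size $h$. Place a scaled copy of the design from Step~2 in each grid cube contained in $\Omega$. At most $C_\Omega h^{1-d}$ other grid cubes meet $\Omega$. Divide each of these into $N^d$ equal cubes $K$, and add the nonempty sets $K\cap\Omega$ to the design.

For $v\in H^1(\Omega)$, the function $v-\av_\Omega v$ has an extension $\bar v\in H^1(\R^d)$ with $\|\nabla\bar v\|_{L^2(\R^d)}\le C_\Omega\|\nabla v\|$. The Poincar\'e inequality on the cubes $K$ gives
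\begin{align*}
  \sum_K\|v-\av_{K\cap\Omega}v\|_{L^2(K\cap\Omega)}^2
  \le\sum_K\|\bar v-\av_K\bar v\|_{L^2(K)}^2\le C_\Omega^2\frac{h^2}{N^2}\|\nabla v\|^2.
\end{align*}
Together with~\eqref{eq:ref} and $\eta\ge1$ this shows
\begin{align*}
  \Gamma_m\le h^2\bigl(\Gamma_Q/L^2+C_\Omega^2/N^2\bigr)
  \qquad\text{whenever } m\ge n|\Omega|h^{-d}+C_\Omega N^dh^{1-d}.
\end{align*}
Choose the smallest admissible $h$, let $m\to\infty$, and then let $N\to\infty$. We obtain $\limsup_m\Gamma_mW_m\le4\pi^2\Gamma_QL^{-2}(n/\kappa_d)^{2/d}$, and~\eqref{eq:ref} gives the upper bound. For bounded $\eta$ and convex $\Omega$, all sets used are convex.
\end{proof}

The following corollary lists the three regimes. The same statements hold on general domains in the sense of part~(a), with $m/|\Omega|$ in place of $m$.

\begin{corollary}\label{cor:regimes}
Under the assumptions of Theorem~\ref{thm:main}(b):
\begin{itemize}
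\item if $\log M=o(d)$, then $\Gamma_m(M,\eta)\sim m^{-2/d}/\bigl(2\pi e\,y(\eta M)\bigr)$,
\item $\Gamma_m(M,\eta)\lambda_{m+1}$ stays bounded if and only if $\liminf M^{1/d}>1$,
\item $\Gamma_m(M,\eta)\lambda_{m+1}\to1$ if and only if $\liminf M^{1/d}\ge e/2$.
\end{itemize}
\end{corollary}

A non-degenerate, well-balanced problem in the sense of \cite[Definition~1]{GS} has bounded overlap and bounded $\Gamma/\delta$. By Proposition~\ref{prop:error} and Corollary~\ref{cor:regimes}, its worst case error exceeds that of optimal linear information by a factor of at least $cd$, whatever the shape of the sets.

\begin{remark}
For $M=\eta=1$, $V=H^1(\Omega)$, and $\ts=0$, inequality~\eqref{eq:P} is the error estimate $\|v-\Pi v\|^2\le\Gamma\|\nabla v\|^2$ for piecewise constant approximation. Over all partitions into $m$ cells, the best constant is therefore $(1+o(1))m^{-2/d}/(2\pi e)$. The uniform grid has the constant $m^{-2/d}/\pi^2$. Thus the limiting constant of quantization also governs the approximation of all $H^1$-functions.
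\end{remark}

\begin{remark}
Step~1 can also be applied to Proposition~\ref{prop:methods}. Since $1-\sqrt x\ge(1-x)/2$, no reconstruction method with the same sensitivity to $\Eb$ improves the constant in Theorem~\ref{thm:main}(a) by more than a factor $2+o(1)$. If $\eta M\to\infty$, then $\eta Me^{-t}\to0$, and~\eqref{eq:learn} is asymptotically optimal among all such methods.
\end{remark}

\subsection{Consequences for parameter selection}
The proof suggests dividing the data points into $M$ groups, averaging over the Voronoi cells within each group, and choosing
\begin{align*}
  \delta\approx\frac1{\eta\,F(y(\eta M)/d)\,W_m}.
\end{align*}
The limiting loss against optimal linear information, computed from~\eqref{eq:F} for $s=0.9$, $0.8$, $0.6$, $0.4$, and $0$, is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\lim M^{1/d}$ & $1.050$ & $1.099$ & $1.193$ & $1.275$ & $1.359$\\\hline
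$\lim\Gamma_m\lambda_{m+1}$ & $3.14$ & $1.82$ & $1.20$ & $1.05$ & $1$
\end{tabular}
\end{center}
The price of overlap is the factor $\sqrt{\eta M}$ in front of measurement errors in~\eqref{eq:error}. Proposition~\ref{prop:measures} shows that other weights or measures cannot avoid it.

The shape of the sets matters as well. The strategy in \cite[Section~4.3]{GS} uses translates of one cube with edge length $l$. For $V=H^1(\Omega)$, the function $e^{2\pi ix_1/l}$ has mean zero on all of them, so $\Gamma\ge(4\pi^2l^{-2}+\|\ts\|_\infty)^{-1}$ for every $\eta$. In the setting of Theorem~\ref{thm:main}(b), cubes of volume at least $c/m$ therefore lose a factor of at least $(1-o(1))d/(2\pi e)$, however much they overlap.

The upper bounds above are asymptotic, and our estimates for the $o(1)$ terms decay slowly. For a fixed moderate dimension we only claim the lower bounds of Theorem~\ref{thm:lower} and Proposition~\ref{prop:methods}. For exponentially large $\eta$, Theorem~\ref{thm:main} determines the constant only up to the factor $3/2$.

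\begin{thebibliography}{99}

\bibitem{ArlotGenuer}
S.~Arlot and R.~Genuer.
Analysis of purely random forests bias.
arXiv:1407.3939, 2014.

\bibitem{Azzimonti}
L.~Azzimonti, L.~M. Sangalli, P.~Secchi, M.~Domanin, and F.~Nobile.
Blood flow velocity field estimation via spatial regression with PDE penalization.
\emph{J. Amer. Statist. Assoc.}, 110:1057--1071, 2015.

\bibitem{Beckner}
W.~Beckner.
Inequalities in Fourier analysis.
\emph{Ann. of Math.}, 102:159--182, 1975.

\bibitem{ChenHou}
Y.~Chen and T.~Y. Hou.
Function approximation via the subsampled Poincar\'e inequality.
arXiv:1912.08173, 2019.

\bibitem{Doumeche}
N.~Doum\`eche.
Minimax rates for imperfect physics-informed regression.
arXiv:2610.29532, 2026.

\bibitem{GS}
C.~Gr\"aser and P.~A. Alathur Srinivasan.
Error bounds for PDE-regularized learning.
arXiv:2003.06524, 2020.

\bibitem{HR}
M.~Heveling and M.~Reitzner.
Poisson--Voronoi approximation.
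\emph{Ann. Appl. Probab.}, 19:719--736, 2009.

\bibitem{KU}
D.~Krieg and M.~Ullrich.
Function values are enough for $L_2$-approximation.
\emph{Found. Comput. Math.}, 21:1141--1151, 2021.

\bibitem{KSU}
T.~K\"uhn, W.~Sickel, and T.~Ullrich.
Approximation numbers of Sobolev embeddings: sharp constants and tractability.
\emph{J. Complexity}, 30:95--116, 2014.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{NS}
Yu.~Netrusov and Yu.~Safarov.
Weyl asymptotic formula for the Laplacian on domains with rough boundaries.
\emph{Comm. Math. Phys.}, 253:481--509, 2005.

\bibitem{Owhadi}
H.~Owhadi.
Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games.
\emph{SIAM Rev.}, 59:99--149, 2017.

\bibitem{Pesenson}
I.~Z. Pesenson.
Sampling by averages and average splines on Dirichlet spaces and on combinatorial graphs.
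arXiv:1901.08726, 2019.

\bibitem{Pinkus}
A.~Pinkus.
\emph{$n$-Widths in Approximation Theory}.
Springer, 1985.

\bibitem{PS}
Y.~Polyanskiy and A.~Samorodnitsky.
Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube.
arXiv:1606.07491, 2016.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Zador}
P.~L. Zador.
Asymptotic quantization error of continuous signals and the quantization dimension.
\emph{IEEE Trans. Inform. Theory}, 28:139--149, 1982.

\end{thebibliography}

\end{document}
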